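# Acyclic networks set a sharp strong-coupling floor on entropy production at bounded decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The walk expansion of the entropy production rate (EPR) of an Ornstein–Uhlenbeck network begins with $a^2$, where $a$ is the Frobenius norm of the antisymmetric part of the interaction matrix. Longer walks contribute with either sign. We determine how much of the first term they can cancel. For isotropic noise and decay rates at most a fixed $\Lambda\ge1$, the least EPR over networks of all sizes is $(4\sqrt2/\pi+o(1))\,a\ln a$ as $a\to\infty$, and acyclic networks reach this value. The floor comes from a second sharp law: holding the variance in one direction a factor $R$ below $1/\Lambda$ costs $(4/\pi^2+o(1))\Lambda R\ln^2R$ as $R\to\infty$. The best previous bound we know is linear in $R$. For acyclic networks we also find the optimal bound at each depth, and show that the square-root law is the exact ceiling on the EPR per node at operator norm $g<1$.

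**Introduction.**—Nonreciprocal interactions hold a noisy linear network in a nonequilibrium steady state, whose irreversibility is measured by the EPR $\Phi$ [1,2]. For an interaction matrix $W$ with spectral radius $\rho(W)<1$, Chotibut, Gudowska-Nowak, and Nowak [3] derived the expansion

$$\Phi=\sum_{r,\ell\ge1}\mathcal C_{r,\ell}\langle\mathcal A^{(r)},\mathcal A^{(\ell)}\rangle_F,\qquad \mathcal A^{(r)}=\tfrac12[W^r-(W^r)^{\mathsf T}]. \tag{1}$$

Its first term is $a^2$, where $a:=\|\mathcal A^{(1)}\|_F$. In their matched-walk ensembles, with $\|W\|_F^2\simeq g^2N$ and $g<1$, the cross terms average out. The EPR per node then follows the square-root law $\phi_*(g)=1-\sqrt{1-g^2}$.

They also observed that the cross coefficients can have either sign, so longer walks may screen the cost of one-step nonreciprocity. *How complete can this screening be?* The question is sharpest for acyclic networks, where the eigenvalues are fixed and only the walks can change.

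The closest bound is due to Nagayama, Kolchinsky, and Ito [4]. They split the EPR into oscillatory and nonnormal parts, and bound the second by a squared distance between the decay rates and the eigenvalues of the inverse covariance. Limits on noise suppression are also known in terms of signalling rates rather than dissipation [5]. Our methods descend from conjugate-function inequalities [6] and their analogues for triangular operators [7]. Long [8] recently obtained sharp Schatten-norm versions, using a nonnegative eigenvalue defect and Toeplitz test matrices. The EPR contains a matrix inverse and is not among the norms treated there.

In this Letter, we answer the question through *four main results*, all for isotropic noise. First, an acyclic network of depth $L$ can reduce $a^2$ by a factor of about $L/2$ and no more, while the square-root law is its ceiling at operator norm $g<1$ (Theorem 1). Second, the nonnormal EPR of any stable network is at least twice an entropy difference, which strengthens the bound of Ref. [4] (Theorem 2). Third, at bounded decay rates, we find the asymptotically exact cost of strong noise suppression (Theorem 3).

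Finally, balancing the cost of suppressing a fluctuation against the cost of reading it out gives the $a\ln a$ floor (Theorem 4). Among acyclic networks with $N$ nodes and $\|W\|_F^2=g^2N$, the least *total* EPR is therefore

$$\Big(\frac2\pi+o(1)\Big)\,g\sqrt N\,\ln N \qquad (g>0\text{ fixed},\ N\to\infty), \tag{2}$$

in contrast with the extensive value $N\phi_*(g)$. All proofs are in the End Matter.

**Setup and variational form.**—We consider $\dot{\boldsymbol x}=-B\boldsymbol x+\boldsymbol\xi$, with real $B=\mathbb I-W$ and white noise of covariance $2\mathbb I$. Write the eigenvalues of $B$ as $\lambda_j=\gamma_j+i\omega_j$. We assume stability, meaning that all decay rates $\gamma_j$ are positive. The covariance and the EPR are given by [1,3]

$$BS+SB^{\mathsf T}=2\mathbb I,\qquad Q=BS-\mathbb I=-Q^{\mathsf T},\qquad \Phi=\operatorname{Tr}(QS^{-1}Q^{\mathsf T}).$$

Let $P=S^{-1}$, with eigenvalues $p_j$. Since $B=P+QP$, we have $\operatorname{Tr}B=\operatorname{Tr}P$, and hence

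$$\Phi=\operatorname{Tr}(BSB^{\mathsf T})-\operatorname{Tr}B. \tag{3}$$

A network is *acyclic* if $W$ is strictly triangular after relabeling the nodes. Then every $\lambda_j=1$ and $\|W\|_F^2=2a^2$. Its *depth* is the largest number of nodes on a directed path.

Following Ref. [4], we pass to the similar matrix

$$T=P^{1/2}BP^{-1/2}=P+iY,\qquad iY=P^{1/2}QP^{1/2}.$$

For any complex $T=P+iY$ with $P\succ0$ and $Y$ Hermitian, completing the square gives

$$\Phi(T):=\operatorname{Tr}(YP^{-1}Y)=\max_Z\big[2\operatorname{Re}\operatorname{Tr}(YZ)-\operatorname{Tr}(Z^\dagger PZ)\big]. \tag{4}$$

For the $T$ above, this is the EPR. Restricting the maximum to Hermitian $Z$ gives, in an eigenbasis of $P$,

$$\Psi(T):=\sum_{i,j}\frac{2|Y_{ij}|^2}{p_i+p_j}\le\Phi(T).$$

These are two of the monotone metrics of Ref. [9]. By (4), neither increases when $T$ is compressed to a subspace.

**Main result 1.**—For acyclic networks, depth limits the screening and the operator norm $\|W\|$ limits the dissipation.

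**Theorem 1 (Depth floor and square-root ceiling).** *Let $W$ be acyclic on $N$ nodes.*

*(i) If its depth is at most $L$, with $L\ge2$, then*

$$\Phi\ge c_L\|W\|_F^2,\qquad c_L=\frac14\Big(\frac1{\lceil L/2\rceil}+\frac1{\lfloor L/2\rfloor}\Big).$$

*The constant is optimal for every $L$.*

*(ii) If $\|W\|\le g<1$, then $\Phi\le N\phi_*(g)$.*

The uniform chain attains (ii) per node as $N\to\infty$ [1,3]. Since $c_L\sim1/L$, part (i) leaves the case of unlimited depth open. That case is decided by the covariance.

**Main result 2.**—Let $\Phi_{\rm osc}=\sum_j\omega_j^2/\gamma_j$ be the oscillatory EPR of Ref. [4].

**Theorem 2 (Entropy bound).** *For every stable network,*

$$\Phi\ge\Phi_{\rm osc}+2D,\qquad D:=\sum_jp_j\ln p_j-\sum_j\gamma_j\ln\gamma_j. \tag{5}$$

Equation (14) of Ref. [4] has $\sum_j(p_j-\gamma_j)^2/\|P\|$ in place of $2D$, with both lists ordered. Our bound implies it. Indeed, the $\gamma_j$ form the diagonal of $P$ in a Schur basis of $T$, and $2p\ln p-p^2/\|P\|$ is convex on $(0,\|P\|]$. Thus $2D\|P\|\ge\|P-\operatorname{diag}P\|_F^2$, and the Hoffman–Wielandt inequality finishes the comparison.

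**Main result 3.**—If $B$ is normal with decay rates at most $\Lambda$, no direction has variance below $1/\Lambda$. Nonnormal networks can go lower, at the following price.

**Theorem 3 (Cost of noise suppression).** *Let a stable network have decay rates at most $\Lambda$. Suppose that $k\ge1$ eigenvalues of $S$ are at most $1/(R\Lambda)$. Then, for large $R$,*

$$\Phi\ge\Big(\frac4{\pi^2}-\epsilon_R\Big)\,k\Lambda R\ln^2R, \tag{6}$$

*where $\epsilon_R=O((\ln R)^{-1/3})$ depends on $R$ alone. Conversely, for $\Lambda=1$ and every $k$, there are acyclic networks on $(2+o(1))kR\ln R$ nodes that satisfy the hypothesis and have $\Phi\le(4/\pi^2+o(1))kR\ln^2R$ as $R\to\infty$.*

The lower bound is uniform in $N$, $k$, and the frequencies $\omega_j$. For one direction and $\Lambda=1$, Ref. [4] gives $\Phi\ge(R-1)^2/R$. The true minimum is larger by a factor $(4/\pi^2+o(1))\ln^2R$.

**Main result 4.**—We can now remove the restriction on depth.

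**Theorem 4 (Least dissipation at given nonreciprocity).** *Fix $\Lambda\ge1$. As $a\to\infty$, the infimum of $\Phi$ over stable networks of all sizes with decay rates at most $\Lambda$ and $\|\mathcal A^{(1)}\|_F=a$ is*

$$\Big(\frac{4\sqrt2}{\pi}+o(1)\Big)\,a\ln a. \tag{7}$$

*Acyclic networks with $O(a)$ nodes attain this asymptotic value.*

Taking $\Lambda=2$ covers the whole domain $\rho(W)<1$ of the expansion (1). Setting $2a^2=g^2N$ and padding with isolated nodes gives (2). Some bound on the decay rates is necessary, since $\Phi=2a^2/\operatorname{Tr}B$ for two nodes.

The optimal design has two parts. An acyclic core reduces the variance in one direction to $1/R$, at cost $(4/\pi^2)R\ln^2R$. One further node reads this quiet direction through very strong edges, at cost at most $2a^2/R$. Minimizing the sum over $R$ gives (7).

**Discussion and outlook.**—At bounded decay rates, longer walks can cancel all but a fraction of order $(\ln a)/a$ of the first term in (1), and no more. Such cancellation needs depth. It also needs negative weights, because nonnegative acyclic networks obey $\Phi\ge\|W\|_F^2/4$ (Appendix A).

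The bounds apply to nonreversible Gaussian samplers as well. The optimal drifts of Ref. [10] make every decay rate equal to $\operatorname{Tr}P/N$. Theorem 3 bounds their dissipation from below when the target has directions much stiffer than this average.

Our constants in (6) and (7) are asymptotic. The exact minima at finite $R$ and $a$, and the optimal correction terms, remain open.

## End Matter

We use Peierls' inequality throughout: $\operatorname{Tr}\psi(H)\ge\sum_j\psi(H_{jj})$ for convex $\psi$ and Hermitian $H$, in any orthonormal basis. Dividing $B$ by $\Lambda$ divides $P$, $\Phi$, $\Psi$, and $a$ by $\Lambda$. We may therefore take $\Lambda=1$ in the lower bounds.

**Appendix A: Proof of Theorem 1.**—*Depth floor.* Put $U=(\mathbb I-B)(\mathbb I+B)^{-1}=W(2\mathbb I-W)^{-1}$, so that $U^L=0$. The matrix $S'=BSB^{\mathsf T}$ solves $BS'+S'B^{\mathsf T}=2BB^{\mathsf T}$, or equivalently

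$$S'-US'U^{\mathsf T}=(\mathbb I-U)(\mathbb I-U)^{\mathsf T}.$$

Iterating, and using (3) and $\operatorname{Tr}U=0$, we obtain

$$\Phi=\sum_{m=1}^L\|d_m\|_F^2,\qquad d_1=U,\quad d_m=U^m-U^{m-1}\ \ (m\ge2).$$

The $d_m$ sum to zero, and those of odd index sum to $U(\mathbb I+U)^{-1}=W/2$. Cauchy–Schwarz on the odd and even terms separately gives (i). If $W\ge0$ entrywise, then $U\ge W/2$ entrywise, so $\Phi\ge\|W\|_F^2/4$.

For optimality, choose $u_0=0,u_1,\dots,u_L=0$ with increments $1/\lceil L/2\rceil$ at odd steps and $-1/\lfloor L/2\rfloor$ at even steps. Define $U$ on $L$ nodes by the following edges:

- a path $1\to2\to\dots\to L-1$, with weight $h$ on its first edge and $1$ on the others;
- an edge $1\to L$ of weight $h^2u_1$;
- edges $m\to L$ of weight $hu_m$, for $2\le m<L$.

Then $(U^m)_{L1}=h^2u_m$ for $1\le m\le L$, and all other entries are $O(h)$. The acyclic network $W=2U(\mathbb I+U)^{-1}$ has $\Phi=4c_Lh^4+O(h^2)$ and $\|W\|_F^2=4h^4+O(h^2)$. Let $h\to\infty$.

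*Ceiling.* Since $B^{\mathsf T}B=B+B^{\mathsf T}-(\mathbb I-W^{\mathsf T}W)$, Eq. (3) becomes $\Phi=N-\operatorname{Tr}[(\mathbb I-W^{\mathsf T}W)S]$. Here $S=\pi^{-1}\int GG^\dagger d\omega$, with $G=[(1+i\omega)\mathbb I-W]^{-1}$.

Let $\alpha=\|G\|_F^2$ and $\beta=\|WG\|_F^2\le g^2\alpha$. From $(1+i\omega)G=\mathbb I+WG$ and $\operatorname{Tr}(WG)=0$ we get $(1+\omega^2)\alpha=N+\beta$. Hence $\alpha\le N/(1-g^2+\omega^2)$, and

$$\alpha-\beta=N-\omega^2\alpha\ge\frac{N(1-g^2)}{1-g^2+\omega^2}.$$

Integration gives $\Phi\le N-N\sqrt{1-g^2}$. ∎

**Appendix B: Proof of Theorem 2 and two consequences.**—The proof applies to any complex $T=P+iY$ with $P\succ0$. In a Schur basis, $P_{jj}=\gamma_j$ and $Y_{jj}=\omega_j$. With $f(w)=w\ln w$, define

$$F(z)=\operatorname{Tr}f(zP+iY)-\sum_jf(z\gamma_j+i\omega_j).$$

This function is analytic for $\operatorname{Re}z>0$, continuous up to the imaginary axis, and zero at $z=1$. For real $s$, Peierls' inequality gives

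$$\operatorname{Re}F(is)=-\frac\pi2\Big[\operatorname{Tr}|sP+Y|-\sum_j|s\gamma_j+\omega_j|\Big]\le0.$$

For large $|z|$, write $zP+iY=z(P+iY/z)$. The terms containing $\ln z$ cancel, because the traces agree. Second-order perturbation theory then gives

$$F(z)=Dz+ic-\frac{\chi-\Phi_{\rm osc}}{2z}+O(|z|^{-2}),\qquad \chi=\sum_{i,j}|Y_{ij}|^2\,\frac{\ln p_i-\ln p_j}{p_i-p_j}.$$

Here $c$ is real, and $\chi$ is written in an eigenbasis of $P$. The logarithmic mean is at least the harmonic mean, so $\chi\le\Phi$.

The function $h(z)=Dz+ic-F(z)$ is bounded, with $\operatorname{Re}h\ge0$ on the axis. Poisson's formula, followed by closing the contour on a large semicircle, yields

$$D=\operatorname{Re}h(1)=\frac1\pi\int\frac{\operatorname{Re}h(is)}{1+s^2}\,ds\le\frac1\pi\int\operatorname{Re}h(is)\,ds=\frac{\chi-\Phi_{\rm osc}}2 .$$

This proves (5). ∎

Now assume that all $\gamma_j\le1$ and that $R=\|P\|>e$. Suppose $\psi$ is convex on $(0,1]$ and lies above its tangent at $1$ on $[1,R]$. Then $\operatorname{Tr}\psi(P)\ge\sum_j\psi(\gamma_j)$, by Peierls' inequality for the convex minorant that follows the tangent beyond $1$.

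Let $\eta(p)=p\ln p-p+1$ and $\eta_+=\eta\,\mathbf 1_{p\ge1}$. The choice $\psi=p\ln p-\eta_+$ gives

$$\operatorname{Tr}\eta_+(P)\le D\le\Phi/2. \tag{B1}$$

Next take $\psi=\eta-c_R(p-1)^2$, with $c_R=\eta(R)/(R-1)^2$. This is admissible because

$$\frac{\eta(p)}{(p-1)^2}=\int_0^1\frac{1-u}{1+u(p-1)}\,du$$

is decreasing and equals $1/2$ at $p=1$. It gives $D\ge c_R(\operatorname{Tr}P^2-\sum_j\gamma_j^2)$. Evaluating $\operatorname{Re}\operatorname{Tr}T^2$ in two ways, we conclude that

$$\|Y\|_F^2=\sum_j\omega_j^2+\operatorname{Tr}P^2-\sum_j\gamma_j^2\le\Phi\Big(1+\frac{R}{2(\ln R-1)}\Big). \tag{B2}$$

**Appendix C: Lower bound in Theorem 3.**—Suppose that all $\gamma_j\le1$ and that $k$ eigenvalues of $P$ are at least $R$, where $R$ is large. We prove the stronger statement

$$\Psi\ge\Big(\frac4{\pi^2}-\epsilon\Big)kR\ln^2R-\epsilon\,\Phi,\qquad\epsilon=O((\ln R)^{-1/3}), \tag{C1}$$

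with an absolute implied constant. Since $\Psi\le\Phi$, this implies (6). Set

$$\nu=\ln R,\qquad\Lambda'=e^{\nu^{2/3}},\qquad b=R/\nu^2,\qquad\Omega=R/\nu .$$

*Step 1: Removing the dependence on $N$.* Let $\mathcal K$ be the span of the $k$ eigenvectors. Consider all compressions of $T\oplus\mathbb I_m$, for any $m\ge0$, to subspaces containing $\mathcal K$, whose eigenvalues have real parts at most $\Lambda'$. The matrix $T$ itself is one. Choose one, $T'=P'+iY'$, that minimizes the number $u$ of eigenvalues with real part strictly below $\Lambda'$.

We claim that $u\le k$. Otherwise, the invariant subspace $\mathcal U$ of these eigenvalues contains a unit vector $e\perp\mathcal K$. Add one dimension to the identity block, and rotate $e$ toward it by an angle $\alpha$. The compression becomes

$$T_\alpha=M_\alpha T'M_\alpha+\sin^2\!\alpha\;ee^\dagger,\qquad M_\alpha=\mathbb I-(1-\cos\alpha)ee^\dagger .$$

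The subspace $\mathcal U$ stays invariant, and the eigenvalues on the quotient by $\mathcal U$ do not move.

If an eigenvalue on $\mathcal U$ reaches real part $\Lambda'$ for some $\alpha\le\pi/2$, the first such $\alpha$ lowers $u$. If none does, then $T_{\pi/2}=T''\oplus1$, where $T''$ is the compression of $T'$ to $e^\perp$, and $T''$ lowers $u$. Both cases contradict minimality.

Let $n$ eigenvalues of $T'$ have real part $\Lambda'$. Their Schur vectors are orthonormal, and $P\oplus\mathbb I_m$ has expectation $\Lambda'$ in each. Peierls' inequality and (B1) give $n\,\eta(\Lambda')\le\Phi/2$. Therefore

$$\tau:=\operatorname{Tr}P'\le\Lambda'(k+n)\le k\Lambda'+\frac{\Phi}{2(\ln\Lambda'-1)}. \tag{C2}$$

Also $\Psi(T')\le\Psi$ and $\Phi(T')\le\Phi$.

*Step 2: A quiet direction forces high-frequency weight.* Introduce the semispectral density [11]

$$E(\omega)=\frac1\pi\operatorname{Re}\,(T'-i\omega)^{-1}\succeq0,$$

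where $\operatorname{Re}$ of a matrix is its Hermitian part. By Cauchy's formula, $\int E\,d\omega=\mathbb I$. More generally, $\int\kappa(i\omega)E\,d\omega=\kappa(T')$ whenever $\kappa$ is analytic near the closed right half-plane, including infinity.

The density $\mu(\omega)=\operatorname{Tr}[P'E(\omega)]$ is nonnegative and has mass $\tau$. The inverse of $P'^{1/2}(T'-i\omega)^{-1}P'^{1/2}$ has Hermitian part $\mathbb I$, so $P'^{1/2}EP'^{1/2}\preceq\mathbb I/\pi$. For each unit vector $v\in\mathcal K$, the function $v^\dagger P'^{1/2}EP'^{1/2}v$ is thus at most $1/\pi$, while its integral is at least $R$. Summing over an orthonormal basis of $\mathcal K$ gives

$$\int_{|\omega|>\Omega}\mu\,d\omega\ge k(R-2\Omega/\pi). \tag{C3}$$

*Step 3: High-frequency weight forces dissipation.* Define

$$\ln\frac{1+z/\Lambda'}{1+z/b}=s+i\theta,\qquad\kappa(z)=\frac2{\pi^2}(s+i\theta)^2 .$$

For $\operatorname{Re}z\ge0$, we have $|\theta|\le\pi/2$ and $\theta\operatorname{Im}z\ge0$. We also have

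$$0\le s\le\ln(1+|z|/\Lambda')\le\sqrt{|z|/\Lambda'}.$$

Write $\kappa(T')=X+iZ$ with $X$ and $Z$ Hermitian, and let $\zeta(\omega)=\operatorname{Im}\kappa(i\omega)$. Then $Z=\int\zeta E\,d\omega$. Expanding $\int(\zeta-Z)E(\zeta-Z)\,d\omega\succeq0$ shows that $Z^2\preceq\int\zeta^2E\,d\omega$.

Let $\lambda_j'=\gamma_j'+i\omega_j'$ be the eigenvalues of $T'$. The real part of $\operatorname{Tr}[T'\kappa(T')]$ gives

$$\operatorname{Tr}(Y'Z)=\operatorname{Tr}(P'X)-\operatorname{Re}\sum_j\lambda'_j\kappa(\lambda'_j).$$

Using $Z$ as a Hermitian trial matrix in (4), we find

$$\Psi\ge\int\big[2\operatorname{Re}\kappa-(\operatorname{Im}\kappa)^2\big]\mu\,d\omega-2\operatorname{Re}\sum_j\lambda_j'\kappa(\lambda_j'). \tag{C4}$$

The bracket, evaluated at $z=i\omega$, equals

$$\frac4{\pi^2}\Big[s^2\Big(1-\frac{4\theta^2}{\pi^2}\Big)-\theta^2\Big]\ge-1 .$$

For $|\omega|\ge\Omega$ we have $|\theta|\le b/|\omega|\le1/\nu$ and $s\ge\ln(b/\Lambda')-1=\nu-O(\nu^{2/3})$. By (C3), the integral in (C4) is at least $(4/\pi^2-O(\nu^{-1/3}))kR\nu^2-\tau$.

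At each eigenvalue, $\operatorname{Re}[\lambda'_j\kappa(\lambda'_j)]\le(2/\pi^2)\gamma'_js^2\le|\lambda_j'|/2$. Cauchy–Schwarz and $\Phi_{\rm osc}(T')\le\Phi$ give $\sum_j|\lambda_j'|\le\tau+\sqrt{\tau\Phi}$. By (C2), the total loss is at most

$$2\tau+\sqrt{\tau\Phi}\le(2+\nu^{1/3})\tau+\nu^{-1/3}\Phi=O(\nu^{-1/3})(\Phi+kR).$$

This proves (C1). ∎

**Appendix D: Networks attaining Theorem 3.**—For large $n$, put $\delta=1/(n\ln n)$ and

$$q(w)=1-\sum_{m\ge1}\frac{w^m}{m(m+1)}=\frac{1-w}{w}\ln\frac1{1-w},\qquad F=\frac1{\delta+(1-\delta)q}=\sum_{m\ge0}f_mw^m .$$

The function $F$ is continuous with positive real part on the closed unit disk, and $f_0=1$. Let $T_n=P_n+iY_n$ be the lower triangular $n\times n$ Toeplitz matrix with entries $f_{i-j}$. It is the compression of multiplication by $F$ on the unit circle to polynomials of degree below $n$, so $P_n\succ0$.

Take the Cholesky factorization $P_n=KK^{\mathsf T}$, with $K$ lower triangular, and set $B=K^{-1}T_nK$. This matrix is lower triangular with unit diagonal, so the network is acyclic. Substitution shows that $S^{-1}=K^{\mathsf T}K$, which has the spectrum of $P_n$, and that the EPR is $\Phi(T_n)$.

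*Dissipation.* In (4), regard each column of $Z$ as a function on the circle and complete the square pointwise. With $w=e^{i\theta}$,

$$\frac{\Phi(T_n)}n\le\int_{-\pi}^{\pi}\frac{(\operatorname{Im}F)^2}{\operatorname{Re}F}\frac{d\theta}{2\pi}\le\int_{-\pi}^{\pi}\frac{1}{\delta+(1-\delta)\operatorname{Re}q}\frac{d\theta}{2\pi}.$$

For $0<\theta\le\pi$,

$$\operatorname{Re}q=\sum_{m\ge1}\frac{1-\cos m\theta}{m(m+1)}=\frac{\pi-\theta}{2}\sin\theta+(1-\cos\theta)\ln\Big(2\sin\frac\theta2\Big).$$

This is positive, and asymptotic to $\pi\theta/2$ as $\theta\to0$. Hence $\Phi(T_n)\le(2/\pi^2+o(1))\,n\ln n$.

*Suppression.* Expand $F$ in powers of $1-q$, which has nonnegative coefficients and no constant term. This gives $f_m\ge(1-\delta)^mu_m$, where $u_m$ are the coefficients of $1/q=\int_0^1(1-w)^{y-1}dy$. For $1\le m\le n$, Bernoulli's inequality gives

$$u_m=\int_0^1\prod_{j=1}^m\Big(1-\frac yj\Big)dy\ge\int_0^1(1-y)\,n^{-y}dy\ge\frac1{\ln n}-\frac1{\ln^2n}.$$

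Testing on the constant vector,

$$\|P_n\|\ge\frac1n\sum_{i\ge j}f_{i-j}\ge(1-o(1))\frac{n}{2\ln n}.$$

A choice $n=(2+o(1))R\ln R$ therefore gives $\|P_n\|\ge R$ and $\Phi\le(4/\pi^2+o(1))R\ln^2R$. For general $k$, take $k$ disjoint copies. ∎

**Appendix E: Proof of Theorem 4.**—Write $t=\sqrt2\,a$. The claimed value is $(4/\pi+o(1))\,t\ln t$, which is unchanged to leading order by rescaling with a fixed $\Lambda$.

*Lower bound.* Let $R=\|P\|$. Since $B-B^{\mathsf T}=QP+PQ$, in an eigenbasis of $P$ we have

$$t^2=\frac12\sum_{i,j}Q_{ij}^2(p_i+p_j)^2,\qquad\Phi=\frac12\sum_{i,j}Q_{ij}^2(p_i+p_j),$$

$$\Phi-\Psi=\frac12\sum_{i,j}Q_{ij}^2\frac{(p_i-p_j)^2}{p_i+p_j},\qquad\|Y\|_F^2=\sum_{i,j}Q_{ij}^2\,p_ip_j .$$

In particular, $t^2\le2R\Phi$. We may assume $\Phi\le t\ln^2t$, since otherwise there is nothing to prove. Then $\ln R\ge(1-o(1))\ln t$.

For $0<p,p'\le R$, use $p+p'\le R+\min(p,p')$ and $(p-p')^2/(p+p')\le\max(p,p')$ to get

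$$(p+p')^2=(p-p')^2+4pp'\le R\,\frac{(p-p')^2}{p+p'}+5pp'.$$

Summing, and applying (B2),

$$\frac{t^2}R\le\Phi-\Psi+\frac{5\|Y\|_F^2}{2R}=\Phi-\Psi+O\Big(\frac{\Phi}{\ln R}\Big).$$

Adding (C1) with $k=1$ and using the arithmetic–geometric mean inequality,

$$(1+o(1))\,\Phi\ge\frac{t^2}R+\Big(\frac4{\pi^2}-o(1)\Big)R\ln^2R\ge\Big(\frac4\pi-o(1)\Big)\,t\ln t .$$

*Upper bound.* Take the network $W_0$ of Appendix D with $R=\pi t/(2\ln t)$. It has $n=O(t)$ nodes and EPR at most $(2/\pi+o(1))\,t\ln t$. The lower bound just proved forces $\|W_0\|_F<t$ for large $t$.

Let $v$ be a unit vector with $v^{\mathsf T}Sv\le1/R$. Append a node driven by $h\,v^{\mathsf T}\boldsymbol x$, where $h^2=t^2-\|W_0\|_F^2$. The enlarged network is acyclic and has $\|W\|_F=t$.

By (3), the new node adds $\operatorname{Var}(x_{n+1}-h\,v^{\mathsf T}\boldsymbol x)-1$ to the EPR. The variable in this variance is a sum of two independent parts. The first comes from the node's own noise and has variance $1$. The second is $h\,v^{\mathsf T}\boldsymbol x$ passed through the filter $-i\omega/(1+i\omega)$, whose modulus is at most $1$.

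The added EPR is therefore at most $t^2/R=(2/\pi)\,t\ln t$, and the total is at most $(4/\pi+o(1))\,t\ln t$. ∎
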